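# How a Short Argument Yields the Risk Bounds for Fine-Tuning-Based Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chua, Lei and Lee (2021) bound the risk of a meta-learner that trains an initialization on source tasks and fine-tunes it by projected gradient descent. We give short proofs of their guarantees. Their bound for general function classes follows from a one-sided inequality used twice, one Taylor expansion and one telescoping sum. We obtain it in full, with one hypothesis and the associated error terms removed. For linear representations, one Gaussian inequality serves both training stages, and a linear identity replaces subspace recovery. This gives the published rates when the rank $k$ and the target head are bounded. For growing $k$, one term acquires an extra factor. We show that some such factor is unavoidable: no algorithm attains the published linear rates uniformly in $k$.

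## 1 Introduction

A meta-learner uses data from related source tasks to learn a target task from few samples. Early statistical analyses assumed that a single representation fits every task. Chua, Lei and Lee (2021), henceforth CLL, allow each task its own perturbation of a common representation. They study a procedure, AdaptRep, that anticipates these perturbations during source training.

The main guarantee of CLL is a risk bound for AdaptRep over general function classes. They also give explicit rates for linear representations, by a separate and longer argument. We treat both.¹ The paper is organized as follows.

- In Section 2, we fix the setting.

- In Section 3, we treat linear representations. The original argument reformulates the regularizer, compares the learned subspace with the true one, analyzes several feasible sets, and proves three lemmas about the loss landscape. We instead apply **one noise bound** at both stages, and obtain a good target predictor as a **linear combination of the source solutions**. The proof exposes a dependence on $k$ that the published rates omit. A counterexample shows that it cannot be removed.

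- In Section 4, we prove the general bound
$$\epsilon_{\rm OPT}+\epsilon_{\rm EST}+\epsilon_{\rm REPR}.$$
The **optimization error** comes from expanding a single scalar function. This replaces separate lemmas on Lipschitz continuity, approximate convexity and gradient size. The **estimation** and **representation errors** are two instances of one short lemma. We need no two-sided uniform convergence, no uniformity over target tasks, and no bound on $|\ell(0,y)|$.

No result of CLL is used. The three textbook facts behind the upper bounds are stated in Appendix E.

¹ The copy of CLL available to us omits the displayed theorem statements. We take the hypotheses, procedures and rates from its Sections 2–4 and Appendices A.4, C and F, and state our versions in full.

### 1.1 Related Work

The models and the target procedures are those of CLL. They build on Du et al. (2021) and on the diversity condition of Tripuraneni et al. (2020). From Du et al. and CLL we keep the comparison of the empirical minimizer with the truth, and a net over subspaces of dimension $2k$. We also keep the three-part error decomposition of CLL.

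Duan and Wang (2023) and Tian et al. (2025) study approximately shared linear representations with other estimators. Their bounds for penalized methods also multiply the perturbation size by a power of the rank, and Tian et al. give upper and lower bounds for transfer in their model. We know of no later proof of the AdaptRep guarantees themselves.

Several of our devices have appeared elsewhere. Bellec et al. (2018) use concentration about a median to make the Lasso penalty independent of the confidence level. We use it to make the penalty in our noise bound independent of the size of the net. Chen et al. (2022) use the minimum-norm expansion of a target head in the source heads to measure task relevance. The weak convexity of a Lipschitz convex function of a smooth map is standard (Drusvyatskiy and Paquette, 2019), as is the telescoping analysis of gradient descent (Zinkevich, 2003). Our lower bound uses the method of Assouad (1983).

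## 2 General Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. For a subspace $V$, $P_V$ is the orthogonal projection and $\operatorname{dist}(v,V)=\|v-P_Vv\|$. The letter $C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ involve constants that depend only on those in Assumption 3.2. The failure probability is $\delta\in(0,1)$. As usual, suprema are taken to be measurable, and population losses and their infima to be finite.

### 2.2 Problem Setting

The learner receives $n_{\rm S}$ samples from each of $T$ source tasks and $n_{\rm T}$ samples from a target task. All samples are independent, and all inputs have law $p$. An oracle solves the source training problem.

At target time, the learner runs $N$ steps of projected gradient descent (PGD) on its empirical loss $F$ over a set $\mathcal C$ of allowed adjustments:
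$$\omega_0=0,\qquad \omega_{j+1}=\operatorname{Proj}_{\mathcal C}\big(\omega_j-\eta\nabla F(\omega_j)\big).$$
It outputs the iterate of smallest empirical loss. Our bounds for this output also hold, a fortiori, for the iterate of smallest population loss.

## 3 AdaptRep in the Linear Setting

### 3.1 Statistical Assumptions

Inputs lie in $\mathbb R^d$ and have mean zero and covariance $\Sigma\succ0$, with condition number $\kappa$. A task with parameter $\theta$ has labels $x^\top\theta+\mathcal N(0,\sigma^2)$, where $\sigma>0$. For some $B^*\in\mathbb R^{d\times k}$ with $k<d$, and some $\delta_0>0$, the source and target parameters are
$$\theta_t^*=(B^*+\Delta_t^*)w_t^*,\qquad \theta^*=B^*w^*+\delta^*,\qquad \|\Delta^*_t\|_F\le\delta_0,\quad\|\delta^*\|\le\delta_0 .$$
The excess target risk of $\theta$ is $\|\theta-\theta^*\|_\Sigma^2$.

**Assumption 3.1 (Sub-Gaussian input).** The vector $\Sigma^{-1/2}x$ is $\rho^2$-sub-Gaussian.

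**Assumption 3.2 (Source task diversity).** We have $\|w_t^*\|\le r=O(1)$ for all $t$. The $k$th singular value of $W^*=[w_1^*,\dots,w_T^*]$ satisfies $\sigma_k^2(W^*)\gtrsim T/k$.

### 3.2 Training Procedure

Let $\mathcal L_t(\theta)=\|y_t-X_t\theta\|^2/(2n_{\rm S})$ and $\mathcal L(\theta)=\|y-X\theta\|^2/(2n_{\rm T})$ be the empirical source and target losses.

**(Source training)** The objective of CLL is
$$\min_{B,\Delta_t,w_t}\ \frac1T\sum_{t=1}^T\Big[\mathcal L_t\big((B+\Delta_t)w_t\big)+\frac\lambda2\|\Delta_t\|_F^2+\frac\gamma2\|w_t\|^2\Big].\tag{1}$$
Our proof also covers the version with the constraints that they use for logistic regression:
$$\min_{B,\ \|\Delta_t\|_F\le\delta_0,\ \|w_t\|\le r}\ \frac1T\sum_{t=1}^T\mathcal L_t\big((B+\Delta_t)w_t\big).\tag{2}$$
Denote the solution by $(\hat B,\hat\Delta_t,\hat w_t)$. Let $B_0\in\mathbb R^{d\times k}$ have orthonormal columns whose span $V_0$ contains the columns of $\hat B$.

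**(Target training)** Put $A=[B_0\ B_0]$ and $w_0=(u_0,-u_0)$, with $u_0\in\mathbb R^k$ a unit vector. The learner runs PGD on
$$(\Delta,w)\mapsto\mathcal L\big(\beta(A+\Delta)(w_0+w)\big)\quad\text{over}\quad \|\Delta\|_F\le c_1/\beta,\ \ \|w\|\le c_2/\beta .$$
We call the resulting predictor $\hat\theta$.

### 3.3 Performance Bound

Let $\Gamma=k$ for objective (1) and $\Gamma=\sqrt k$ for objective (2). Define
$$r_{\rm S}=\frac{\sigma^2\big(kT+kd\log(\kappa n_{\rm S})+\log\frac1\delta\big)}{n_{\rm S}T}+\sigma\delta_0\sqrt{\frac{\operatorname{tr}\Sigma\,\log(2T)}{n_{\rm S}}},$$
$$s_{\rm T}=\frac{\sigma^2(k+\log\frac1\delta)}{n_{\rm T}},\quad \mu_{\rm T}=\sigma\sqrt{\frac{\operatorname{tr}\Sigma}{n_{\rm T}}},\quad \delta_1=(1+\Gamma\|w^*\|)\delta_0,\quad \zeta=\|w^*\|\sqrt{\frac{kr_{\rm S}}{\lambda_{\min}(\Sigma)}}.$$
The three target rates are
$$r^{(1)}=k\|w^*\|^2r_{\rm S}+s_{\rm T}+\mu_{\rm T}\delta_1,\qquad r^{(2)}=s_{\rm T}+\mu_{\rm T}(\delta_1+\zeta),\qquad r^{(3)}=\frac{\sigma^2(d+\log\frac1\delta)}{n_{\rm T}}.$$

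**Theorem 3.1 (Linear representations).** *Let Assumptions 3.1 and 3.2 hold, with $n_{\rm S}\ge C\rho^4(d+\log(T/\delta))$ and $n_{\rm T}\ge C\rho^4(d+\log(1/\delta))$. There are deterministic choices of $(\lambda,\gamma,c_1,c_2,\beta,\eta,N)$ such that, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_\Sigma^2\lesssim\min\big(r^{(1)},r^{(2)},r^{(3)}\big).$$

For $\|w^*\|=O(1)$, the only loss against the full rates in Appendix A.4 of CLL is that $\delta_1$ replaces $\delta_0$ in the target rates. For bounded $k$, as in their separation corollary, this is a constant factor and their bound follows.

The other differences are gains. Their source rate has an additional term with factor $\sigma\delta_0\|\Sigma\|^{1/2}$, and their second target rate has one with factor $\delta_0\kappa^{1/2}$. They also multiply $\operatorname{tr}\Sigma$ by a logarithm of $1/\delta$. The proof is in Appendix A.

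### 3.4 A Hard Case for Every Learner

The perturbations $\Delta_t^*w_t^*$ can point in a common direction and tilt the subspace that the source data reveal. No amount of source data detects the tilt.

**Proposition 3.2.** *Fix any $k,n_{\rm S},n_{\rm T}$. Let $T=k$, $d=k+k^2$, $p=\mathcal N(0,I)$, $\delta_0=k^{-1/2}$ and $\sigma^2=2n_{\rm T}/k^2$. There is a finite family of instances with orthonormal $B^*$, $W^*=I_k$, $B^{*\top}\Delta_t^*w_t^*=0$, $\delta^*=0$ and a common unit vector $w^*$, with the following property. Every estimator based on the source and target samples satisfies, on some instance,*
$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\ge1/16\big)\ge1/8 .$$

We prove this in Appendix B. These instances satisfy the assumptions in Section 3.1 of CLL, including their orthogonality convention, and $\sigma\asymp1$ when $n_{\rm T}\asymp d$. For $\delta=1/10$ and large $n_{\rm S}$, their first target rate is
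$$O\big(\sigma^2k/n_{\rm T}+\sigma\delta_0\sqrt{d/n_{\rm T}}\big)=O(k^{-1/2}).$$
That rate therefore cannot hold with a constant independent of $k$. The same calculation rules out $\Gamma=o(\sqrt k)$ in Theorem 3.1 for every algorithm, so objective (2) attains the best order of $\Gamma$.

## 4 AdaptRep in the Nonlinear Setting

Predictors $g_\theta$ are now twice differentiable in $\theta$. A task $g^*$ draws $x\sim p$ and $y\sim q(\cdot\mid g^*(x))$. Its population loss is $\mathcal L_\infty^{g^*}(g)=\mathbb E\,\ell(g(x),y)$. Let $\mathcal A_\theta^{\mathcal C}=\{g_{\theta+\omega}:\omega\in\mathcal C\}$.

### 4.1 Training Procedure

Fix a set $\Theta_0$ of initializations and fine-tuning sets $\mathcal C_{\rm S},\mathcal C_{\rm T}$. Source training minimizes the average empirical loss over
$$\mathcal F_{\rm S}=\bigcup_{\theta\in\Theta_0}\big(\mathcal A_\theta^{\mathcal C_{\rm S}}\big)^{\otimes T},$$
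the class of $T$-tuples of predictors that share an initialization. Let $\theta_0$ be the initialization of the minimizer. Target training runs PGD on the empirical loss of $g_{\theta_0+\omega}$ over $\omega\in\mathcal C_{\rm T}$, and outputs $\hat g$.

### 4.2 Assumptions

As in CLL, the source tasks are realizable: $(g_1^*,\dots,g_T^*)\in\mathcal F_{\rm S}$. The target task $g^*$ has law $\pi$. The target inputs, and the noise variables that generate their labels, are drawn independently of $g^*$.

**Assumption 4.1.** Each $\ell(\cdot,y)$ is convex and $1$-Lipschitz.

**Assumption 4.2 ($(\nu,\epsilon)$-diversity).** For every $\theta\in\Theta_0$,
$$\mathbb E_{g^*\sim\pi}\Big[\inf_{g\in\mathcal A_\theta^{\mathcal C_{\rm T}}}\mathcal L_\infty^{g^*}(g)-\mathcal L_\infty^{g^*}(g^*)\Big]\le\frac1{\nu T}\sum_{t=1}^T\Big[\inf_{g\in\mathcal A_\theta^{\mathcal C_{\rm S}}}\mathcal L_\infty^{g_t^*}(g)-\mathcal L_\infty^{g_t^*}(g_t^*)\Big]+\epsilon .$$

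**Assumption 4.3 (Approximate linearity).** For all $\theta\in\Theta_0$ and $\omega\in\mathcal C_{\rm T}$, the target inputs satisfy
$$\frac1{n_{\rm T}}\sum_i\|\nabla_\theta^2g_{\theta+\omega}(x_i)\|^2\le\beta^2,\qquad\frac1{n_{\rm T}}\sum_i\|\nabla_\theta g_\theta(x_i)\|^2\le L^2 .$$

**Assumption 4.4.** The set $\mathcal C_{\rm T}$ is closed and convex, contains $0$, and lies in the ball of radius $R$ about $0$.

Convexity and $0\in\mathcal C_{\rm T}$ are the standing conditions of the PGD analysis in Appendix F of CLL. The constant $\beta$ here is unrelated to the scale in Section 3.

### 4.3 Performance Bound

For a class $\mathcal H$ of possibly vector-valued functions, let
$$\mathcal R_n(\mathcal H)=\frac1n\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\sum_j\varepsilon_{ij}h_j(x_i),$$
where the $\varepsilon_{ij}$ are independent uniform signs. For $\mathcal F_{\rm S}$, coordinate $j$ is evaluated on the inputs of task $j$.

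**Theorem 4.1 (General performance bound).** *Let Assumptions 4.1–4.4 hold, and take $\eta=R/\sqrt{N(L^2+\beta^2R^2)}$. With probability at least $1-\delta$ over the source samples and the target inputs and noise,*
$$\mathbb E_{g^*\sim\pi}\big[\mathcal L_\infty^{g^*}(\hat g)-\mathcal L_\infty^{g^*}(g^*)\big]\le\epsilon_{\rm OPT}+\epsilon_{\rm EST}+\epsilon_{\rm REPR},$$
*where*
$$\epsilon_{\rm OPT}=2\beta R^2+\frac{3R}2\sqrt{\frac{L^2+\beta^2R^2}{N}},\qquad \epsilon_{\rm EST}=\frac4\delta\,\mathcal R_{n_{\rm T}}\big(\mathcal A_{\theta_0}^{\mathcal C_{\rm T}}\big),\qquad \epsilon_{\rm REPR}=\frac{4\,\mathcal R_{n_{\rm S}}(\mathcal F_{\rm S})}{\nu\delta T}+\epsilon .$$

Up to absolute constants, this implies the guarantee of CLL, for the same algorithm and step size. They also assume $|\ell(0,y)|\le B$ and incur terms proportional to $B$, such as $B/(\delta\sqrt{n_{\rm T}})$. Neither is needed here. The proof is in Appendices C and D and is independent of Section 3.

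## 5 Conclusion

The source and target stages of AdaptRep can be analyzed by the same inequality, a Rademacher bound for general classes and a Gaussian bound for linear ones. This proves the general guarantee in full. It proves the linear guarantee as published for bounded rank and target head, and with a correction otherwise. We have not determined whether $\Gamma=k$ can be lowered to $\sqrt k$ for the regularized objective (1).

## Appendix A. Proof of Theorem 3.1

By Proposition E.1, with probability at least $1-2\delta/5$, all $T+1$ empirical covariance matrices lie between $\Sigma/2$ and $2\Sigma$. We condition on such inputs throughout.

Put $\xi=X^\top(y-X\theta^*)/n_{\rm T}$. This is a centered Gaussian vector with covariance at most $(2\sigma^2/n_{\rm T})\Sigma$. For every $e\in\mathbb R^d$,
$$\tfrac14\|e\|_\Sigma^2\le\mathcal L(\theta^*+e)-\mathcal L(\theta^*)+\langle\xi,e\rangle\le\|e\|_\Sigma^2,\tag{3}$$
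because the middle expression equals $\|Xe\|^2/(2n_{\rm T})$. The same statements hold for each source task, with $\mathcal L_t,\theta_t^*,\xi_t,n_{\rm S}$. The following lemma controls the noise terms at both stages.

**Lemma A.1 (Noise bound).** *Let $\xi_1,\dots,\xi_m$ be independent centered Gaussian vectors with covariances at most $\tau^2\Sigma$. Fix a subspace $V$ and $u\ge0$. With probability at least $1-e^{-u}$, all $e_1,\dots,e_m\in\mathbb R^d$ satisfy*
$$\sum_t\langle\xi_t,e_t\rangle\lesssim\tau\sqrt{m\dim V+u}\,\Big(\sum_t\|e_t\|_\Sigma^2\Big)^{1/2}+\tau\sqrt{\operatorname{tr}\Sigma\,\log(2m)}\sum_t\operatorname{dist}(e_t,V).$$

*Proof.* Rescale so that $\tau=1$. Put $g_t=\Sigma^{-1/2}\xi_t$ and $b=\sqrt{2\operatorname{tr}\Sigma}\,\big(1+\sqrt{\log(4m)}\big)$. Then
$$Z=\sup_{\sum_t\|e_t\|_\Sigma^2\le1}\ \sum_t\Big[\langle g_t,\Sigma^{1/2}e_t\rangle-b\operatorname{dist}(e_t,V)\Big]$$
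is a $1$-Lipschitz function of $(g_1,\dots,g_m)$. By Proposition E.2 and homogeneity, it suffices to show that $Z\le2\sqrt{m\dim V}$ with probability at least $1/2$.

Let $P$ project onto $\Sigma^{1/2}V$, and put $v_t=\Sigma^{1/2}(I-P)g_t$. Since $v_t\perp V$,
$$\langle g_t,\Sigma^{1/2}e_t\rangle\le\|Pg_t\|\,\|e_t\|_\Sigma+\|v_t\|\operatorname{dist}(e_t,V).$$
By Markov's inequality, $\sum_t\|Pg_t\|^2\le4m\dim V$ with probability at least $3/4$. Each $\|v_t\|$ is $\sqrt{\operatorname{tr}\Sigma}$-Lipschitz in $g_t$. It has second moment at most $\operatorname{tr}\Sigma$, and hence median at most $\sqrt{2\operatorname{tr}\Sigma}$. Proposition E.2 and a union bound give $\max_t\|v_t\|\le b$ with probability at least $3/4$. When both events occur, Cauchy–Schwarz gives $Z\le2\sqrt{m\dim V}$. ∎

The coefficient of the distances does not involve $u$, so a union bound over subspaces affects only the first term.

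### A.1 Source Guarantees

Define
$$e_t=(\hat B+\hat\Delta_t)\hat w_t-\theta_t^*,\qquad h_t=\hat\Delta_t\hat w_t-\Delta_t^*w_t^*,$$
so that
$$e_t=\hat B\hat w_t-B^*w_t^*+h_t.\tag{4}$$
Write $E=\big(\frac1T\sum_t\|e_t\|_\Sigma^2\big)^{1/2}$ and $H=\frac1T\sum_t\|h_t\|$.

**Lemma A.2 (Source bound).** *For objective (2), and for objective (1) with suitable $\gamma\asymp r_{\rm S}$ and $\lambda=\gamma/\delta_0^2$, we have $E^2\lesssim r_{\rm S}$ and $H\lesssim\delta_0$ with probability at least $1-\delta/5$.*

*Proof.* Let $j=\min(2k,d)$ and $\varepsilon=1/(\kappa n_{\rm S})$. Take a maximal set of $d\times j$ matrices with orthonormal columns that is $\varepsilon/2$-separated in operator norm. Comparing volumes shows that it has at most $(1+4/\varepsilon)^{dj}$ elements. Their spans form a family $\mathcal V$ such that every $j$-dimensional subspace $U$ has $\|P_U-P_V\|\le\varepsilon$ for some $V\in\mathcal V$.

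Apply Lemma A.1 to every $V\in\mathcal V$, with $m=T$, $\tau^2=2\sigma^2/n_{\rm S}$ and $u=\log(5|\mathcal V|/\delta)$. Choose $U$ to contain the columns of $\hat B$ and $B^*$. By (4), the corresponding $V$ satisfies
$$\operatorname{dist}(e_t,V)\le\|h_t\|+\varepsilon\|e_t\|.$$
After division by $T$, the terms $\varepsilon\|e_t\|$ contribute at most $\tau\varepsilon\sqrt{\kappa d\log(2T)}\,E\le\tau E$ to the bound of the lemma. Here we used $n_{\rm S}\ge d+\log(2T)$, which holds because $\rho\ge1$. Hence, for a constant $K$,
$$\frac1T\sum_t\langle\xi_t,e_t\rangle\le K\sqrt{r_{\rm S}}\,E+Kr_{\rm S}H/\delta_0.\tag{5}$$
Neither $K$ nor the event depends on $\lambda$ or $\gamma$.

For objective (1), take $\gamma=2Kr_{\rm S}$. The penalty of task $t$ at the true parameters is $O(r_{\rm S})$. By AM–GM, its penalty at the solution is at least
$$\sqrt{\lambda\gamma}\,\|\hat\Delta_t\hat w_t\|\ge2Kr_{\rm S}\|h_t\|/\delta_0-O(r_{\rm S}).$$
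The objective is no larger at the solution than at the truth. So (3) and (5) give
$$\tfrac14E^2+Kr_{\rm S}H/\delta_0\le K\sqrt{r_{\rm S}}\,E+O(r_{\rm S})\le\tfrac18E^2+O(r_{\rm S}),$$
which proves both claims.

For objective (2), the constraints give $\|h_t\|\le2r\delta_0$. The same comparison then gives $\frac14E^2\le K\sqrt{r_{\rm S}}\,E+O(r_{\rm S})$. ∎

We pass to the target by combining the source solutions with the weights that reproduce the target head.

**Lemma A.3 (Transfer).** *On the event of Lemma A.2, some $\bar\theta$ satisfies*
$$\|\bar\theta-\theta^*\|_\Sigma^2\lesssim k\|w^*\|^2r_{\rm S},\qquad\operatorname{dist}(\bar\theta,V_0)\lesssim\delta_1 .$$

*Proof.* Let $a=W^{*\top}(W^*W^{*\top})^{-1}w^*$. Then $\sum_ta_tw_t^*=w^*$. Assumption 3.2 gives $\|a\|\lesssim\sqrt{k/T}\,\|w^*\|$ and $\max_t|a_t|\lesssim k\|w^*\|/T$. By (4),
$$\bar\theta:=\theta^*+\sum_ta_te_t=\hat B\sum_ta_t\hat w_t+\delta^*+\sum_ta_th_t .$$
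The first expression gives $\|\bar\theta-\theta^*\|_\Sigma^2\le\|a\|^2TE^2\lesssim k\|w^*\|^2r_{\rm S}$. The second gives
$$\operatorname{dist}(\bar\theta,V_0)\le\delta_0+\sum_t|a_t|\,\|h_t\|.$$
The last sum is at most $TH\max_t|a_t|\lesssim k\|w^*\|\delta_0$. For objective (2), it is also at most $2r\delta_0\sqrt T\|a\|\lesssim\sqrt k\,\|w^*\|\delta_0$. ∎

### A.2 Target Guarantees

Condition also on the source data, which fixes $V_0$. Apply Lemma A.1 with $m=1$ to $V_0$ and to $\mathbb R^d$. With probability at least $1-2\delta/5$, every $e$ satisfies
$$\langle\xi,e\rangle\lesssim\sqrt{s_{\rm T}}\,\|e\|_\Sigma+\mu_{\rm T}\operatorname{dist}(e,V_0)\qquad\text{and}\qquad\langle\xi,e\rangle\lesssim\sqrt{r^{(3)}}\,\|e\|_\Sigma.\tag{6}$$
Call $\theta'$ *admissible* if $\operatorname{dist}(\theta',V_0)\le c_1$ and $\|\theta'\|\le c_2$.

**Lemma A.4 (Optimization).** *Given $c_1>0$ and $c_2\ge0$, there are deterministic $\beta,\eta,N$ such that, whenever (6) holds, $\operatorname{dist}(\hat\theta,V_0)\le3c_1$ and $\mathcal L(\hat\theta)\le\mathcal L(\theta')+\sigma^2/n_{\rm T}$ for every admissible $\theta'$.*

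*Proof.* Let $R=\sqrt{c_1^2+c_2^2}$ and $\beta\ge R$. Work in the variables $(D,v)=\beta(\Delta,w)$, which only multiplies the step size by $\beta^2$. The constraints become $\|D\|_F\le c_1$ and $\|v\|\le c_2$. Since $Aw_0=0$, the predictor is
$$\theta(D,v)=Av+D(w_0+v/\beta).$$
On the feasible set, it lies within $3c_1$ of $V_0$ and has norm at most $4R$. Its Jacobian has norm at most $\sqrt2(1+\sqrt2)<4$. Its first-order Taylor remainder between feasible points is $(D'-D)(v'-v)/\beta$, of norm at most $2R^2/\beta$.

Every admissible $\theta'$ is a feasible predictor. To see this, write $\theta'=B_0\bar w+\bar h$ with $\bar h\perp V_0$, and take $v=(\bar w,\bar w)/2$. As $v\perp w_0$, the vector $q=w_0+v/\beta$ has norm at least $1$. So $D=\bar hq^\top/\|q\|^2$ is feasible, and $\theta(D,v)=\theta'$.

Taking $e=\xi$ in (6) bounds $\|\xi\|$. Thus every feasible predictor satisfies
$$\|\nabla\mathcal L(\theta)\|\le M:=2\|\Sigma\|(4R+\|\theta^*\|)+C\sqrt{\|\Sigma\|\,r^{(3)}} .$$
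As $\mathcal L$ is convex, Lemma D.1 applies to $\mathcal L(\theta(D,v))$ with $G=4M$ and $\alpha=2MR^2/\beta$. With $\eta\beta^2=R/(4M\sqrt N)$, the optimization error is at most $2MR^2/\beta+4MR/\sqrt N$. Choose $\beta$ and $N$ large enough to make this at most $\sigma^2/n_{\rm T}$. ∎

### A.3 Deducing Theorem 3.1

The events above hold together with probability at least $1-\delta$. For admissible $\theta'$, Lemma A.4 and the two sides of (3) give
$$\tfrac14\|\hat\theta-\theta^*\|_\Sigma^2\le\|\theta'-\theta^*\|_\Sigma^2+\langle\xi,\hat\theta-\theta'\rangle+\sigma^2/n_{\rm T}.\tag{7}$$
By (6), the inner product is at most a constant times
$$\sqrt{s_{\rm T}}\,\big(\|\hat\theta-\theta^*\|_\Sigma+\|\theta'-\theta^*\|_\Sigma\big)+\mu_{\rm T}c_1 .$$
AM–GM then yields
$$\|\hat\theta-\theta^*\|_\Sigma^2\lesssim\|\theta'-\theta^*\|_\Sigma^2+s_{\rm T}+\mu_{\rm T}c_1.\tag{8}$$
Lemma A.3 implies $\|\bar\theta-\theta^*\|\lesssim\zeta$. Take $c_2=\|\theta^*\|+C\zeta$.

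1. With $c_1=C\delta_1$, the point $\bar\theta$ is admissible, and (8) gives $r^{(1)}$.
2. With $c_1=C(\delta_1+\zeta)$, the point $\theta^*$ is admissible, and (8) gives $r^{(2)}$.
3. With the same $c_1$, use $\theta'=\theta^*$ in (7) and the second bound in (6). This gives $r^{(3)}$.

The rates are deterministic, so we may choose $c_1$ according to the smallest. ∎

## Appendix B. Proof of Proposition 3.2

Let $m=k^2$ and $w=w^*=(1,\dots,1)/\sqrt k\in\mathbb R^k$. For $z\in\{\pm m^{-1/2}\}^m$, set
$$B_z=\begin{bmatrix}I_k-(1-2^{-1/2})ww^\top\\ 2^{-1/2}zw^\top\end{bmatrix},\qquad v_z=\frac1{\sqrt2}\begin{bmatrix}w\\-z\end{bmatrix}.$$
Direct multiplication gives $B_z^\top B_z=I_k$, $B_z^\top v_z=0$ and $\|v_z\|=1$. Instance $z$ has $B^*=B_z$, $W^*=I_k$ and $\Delta_t^*=\delta_0v_zw_t^{*\top}$. Its source and target parameters are
$$[\theta_1^*,\dots,\theta_k^*]=B_z+v_zw^\top=\begin{bmatrix}I_k+(\sqrt2-1)ww^\top\\0\end{bmatrix},\qquad\theta^*=\frac1{\sqrt2}\begin{bmatrix}w\\z\end{bmatrix}.$$
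In particular, the law of the source data does not depend on $z$.

Flipping one sign of $z$ moves $\theta^*$ by squared distance $2/m$. The two data distributions then have Kullback–Leibler divergence $n_{\rm T}(2/m)/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So, for uniform $z$, any guess of a given sign is wrong with probability at least $1/4$.

Guess the signs of $z$ by those of the last $m$ coordinates of $\hat\theta$, and let $f\in[0,1]$ be the fraction of wrong guesses. Then $\mathbb Ef\ge1/4$, so $\mathbb P(f\ge1/8)\ge1/8$. Each wrong sign adds at least $1/(2m)$ to the squared error, so $\|\hat\theta-\theta^*\|^2\ge f/2$. The claimed probability bound thus holds on average over $z$, and hence for some $z$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 One Bound for Both Training Stages

**Lemma C.1.** *Let $(x_i,y_i)_{i\le m}$ be independent, and let $\mathcal F$ be a class of tuples $f=(f_1,\dots,f_m)$ of predictors. Put $\mathcal L(f)=\frac1m\sum_i\ell(f_i(x_i),y_i)$ and $\mathcal L_\infty=\mathbb E\mathcal L$. There is a random variable $Z\ge0$ such that*
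$$\mathcal L_\infty(f)-\inf_{\mathcal F}\mathcal L_\infty\le\mathcal L(f)-\inf_{\mathcal F}\mathcal L+Z\quad\text{for all }f\in\mathcal F,$$
*and $\mathbb EZ\le\frac2m\mathbb E\sup_{f\in\mathcal F}\sum_i\varepsilon_if_i(x_i)$.*

*Proof.* Take $Z=\sup(\mathcal L_\infty-\mathcal L)+\inf\mathcal L-\inf\mathcal L_\infty$. The displayed inequality is immediate, and taking its infimum over $f$ shows that $Z\ge0$. Since $\mathbb E\inf\mathcal L\le\inf\mathcal L_\infty$, we have $\mathbb EZ\le\mathbb E\sup(\mathcal L_\infty-\mathcal L)$. Now apply Proposition E.3. ∎

### C.2 Bounding the Optimization Error

Fix any target labels, and let $F(\omega)$ be the empirical loss of $g_{\theta_0+\omega}$. Fix $\omega\in\mathcal C_{\rm T}$. Let $s_i\in[-1,1]$ be the derivative of $\ell(\cdot,y_i)$ at $g_{\theta_0+\omega}(x_i)$, or the subgradient that PGD uses there. Holding these numbers fixed, define
$$\psi(\omega')=\frac1{n_{\rm T}}\sum_is_i\,g_{\theta_0+\omega'}(x_i).$$
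Then $\nabla\psi(\omega)=\nabla F(\omega)$. By Assumption 4.3 and Cauchy–Schwarz, $\|\nabla\psi(0)\|\le L$ and $\|\nabla^2\psi\|\le\beta$ on $\mathcal C_{\rm T}$. Hence $\|\nabla F(\omega)\|\le L+\beta R$. Convexity of $\ell$ and Taylor's theorem give, for every $\omega'\in\mathcal C_{\rm T}$,
$$F(\omega)-F(\omega')\le\psi(\omega)-\psi(\omega')\le\langle\nabla F(\omega),\omega-\omega'\rangle+2\beta R^2 .$$
Apply Lemma D.1 with $\alpha=2\beta R^2$ and $G^2=2(L^2+\beta^2R^2)$. It shows that the empirical loss of $\hat g$ is at most $\inf_{\mathcal C_{\rm T}}F+\epsilon_{\rm OPT}$.

### C.3 Concluding

Apply Lemma C.1 to $\mathcal F_{\rm S}$ on all $n_{\rm S}T$ source samples. This gives $Z_{\rm S}\ge0$ with $\mathbb EZ_{\rm S}\le2\mathcal R_{n_{\rm S}}(\mathcal F_{\rm S})/T$. The source solution minimizes the empirical loss, and the true tuple lies in $\mathcal F_{\rm S}$. So the average excess risk of the solution is at most $Z_{\rm S}$. Its predictors lie in $\mathcal A_{\theta_0}^{\mathcal C_{\rm S}}$, so the right side of Assumption 4.2 at $\theta_0$ is at most $Z_{\rm S}/\nu+\epsilon$.

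Now condition on the source data. For each target task $g^*$, apply Lemma C.1 to $\mathcal A_{\theta_0}^{\mathcal C_{\rm T}}$. This gives $Z_{g^*}\ge0$ with mean at most $2\mathcal R_{n_{\rm T}}(\mathcal A_{\theta_0}^{\mathcal C_{\rm T}})$. Together with Section C.2 and Assumption 4.2, we obtain
$$\mathbb E_{g^*\sim\pi}\big[\mathcal L_\infty^{g^*}(\hat g)-\mathcal L_\infty^{g^*}(g^*)\big]\le\epsilon_{\rm OPT}+\mathbb E_{g^*\sim\pi}Z_{g^*}+Z_{\rm S}/\nu+\epsilon .$$
By Tonelli's theorem, $\mathbb E_{g^*\sim\pi}Z_{g^*}$ also has conditional mean at most $2\mathcal R_{n_{\rm T}}(\mathcal A_{\theta_0}^{\mathcal C_{\rm T}})$. Apply Markov's inequality at level $\delta/2$ to this variable and to $Z_{\rm S}$. ∎

## Appendix D. A Bound for Projected Gradient Descent

**Lemma D.1.** *Let $\mathcal C$ be closed and convex, contain $0$, and lie in the ball of radius $R$ about $0$. Suppose that all $\omega,\omega'\in\mathcal C$ satisfy*
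$$\|\nabla F(\omega)\|\le G,\qquad F(\omega)-F(\omega')\le\langle\nabla F(\omega),\omega-\omega'\rangle+\alpha .$$
*Then the PGD iterates satisfy*
$$\min_{j<N}F(\omega_j)-\inf_{\mathcal C}F\le\alpha+\frac{R^2}{2\eta N}+\frac{\eta G^2}2 .$$

*Proof.* Fix $\omega'\in\mathcal C$. Projection does not increase the distance to $\omega'$, so
$$\|\omega_{j+1}-\omega'\|^2\le\|\omega_j-\omega'\|^2-2\eta\big(F(\omega_j)-F(\omega')-\alpha\big)+\eta^2G^2 .$$
Sum over $j<N$, use $\|\omega_0-\omega'\|\le R$, and divide by $2\eta N$. ∎

## Appendix E. Technical Lemmas

**Proposition E.1 (Covariance concentration; Vershynin, 2018, Theorem 4.6.1).** *Let $X$ have $n$ independent centered rows with covariance $\Sigma$ that satisfy Assumption 3.1. If $n\ge C\rho^4(d+\log(1/\delta))$, then $\Sigma/2\preceq X^\top X/n\preceq2\Sigma$ with probability at least $1-\delta$.*

**Proposition E.2 (Gaussian concentration; Boucheron et al., 2013, Theorem 10.17).** *Let $g$ be a centered Gaussian vector with covariance at most $I$, and let $f$ be $\Lambda$-Lipschitz. If $\mathbb P(f(g)\le a)\ge1/2$, then $\mathbb P\big(f(g)>a+\Lambda\sqrt{2u}\big)\le e^{-u}$ for all $u\ge0$.*

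The reference treats covariance $I$. The stated form follows by writing $g$ as a linear contraction of a standard Gaussian vector.

**Proposition E.3 (Symmetrization and contraction; Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9).** *In the setting of Lemma C.1, with each $\ell(\cdot,y)$ being $1$-Lipschitz,*
$$\mathbb E\sup_{\mathcal F}(\mathcal L_\infty-\mathcal L)\le\frac2m\,\mathbb E\sup_{f\in\mathcal F}\sum_i\varepsilon_i\,\ell(f_i(x_i),y_i)\le\frac2m\,\mathbb E\sup_{f\in\mathcal F}\sum_i\varepsilon_if_i(x_i).$$

The proof of the first inequality swaps each sample with an independent copy, so it does not require identically distributed samples. The second places no condition on $\ell(0,y)$, because the suprema carry no absolute values.
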